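\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\def\Tr{\operatorname{Tr}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\def\la{\langle}
\def\ra{\rangle}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cT{\mathcal T}
\def\cP{\mathcal P}
\def\cF{\mathcal F}
\def\bK{\bar K}

\title{A Mobility Edge for the Free Field on the Fuzzy Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvectors and level spacings of the free scalar field of fixed
positive mass on the fuzzy two-sphere, regarded as an $N\times N$ random matrix.
In a normalization in which the spectrum ends at $\pm\sqrt2\log N$ to leading
order, we prove that there is an Anderson transition at $\pm\log N$. Choose a
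level uniformly among those above $\gamma\log N$, fix $0<a<1/2$, and let
$N\to\infty$. If $0\le\gamma<1$, the ratios of the neighboring gaps are those of
the Gaussian unitary ensemble, and the eigenvector has vanishing weight in every
cap of radius $N^{-a}$. If $1<\gamma<\sqrt2$, the ratios are those of a Poisson
process, and a single such cap carries asymptotically all the weight.
\end{abstract}

\section{Introduction}

Wigner proposed random matrices as a model for the resonances of heavy nuclei.
Although the semicircle law is the best known product of that proposal, its
physical success lay in the statistics of neighboring levels. These have since
become the standard diagnostic of quantum chaos: levels of extended states repel
as in the Gaussian ensembles, while levels of localized states form a Poisson
process. In the theory of disordered conductors both behaviors can occur in one
spectrum, on the two sides of an energy called the mobility edge.

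Fuzzy spaces supply matrix ensembles with a built-in geometry. A real scalar
field on the fuzzy sphere \cite{madore} is a hermitian matrix, and the free
functional integral is a Gaussian measure whose kinetic term breaks $U(N)$ down
to $SU(2)$. The eigenvectors are wave functions in the lowest Landau level of a
sphere. One can therefore ask where they are located, and whether the geometry
makes the eigenvalues behave differently from those of the Gaussian unitary
ensemble (GUE).

Earlier work on this ensemble concerns moments. Steinacker \cite{stein} argued
from the dominance of planar diagrams that the eigenvalues of a free
noncommutative field can be described by a rescaled GUE. Nair, Polychronakos and
Tekel \cite{npt}, whose paper is our starting point, put the fuzzy sphere
forward as a new random matrix ensemble and looked for its geometry in the joint
moments of the field and its Laplacian. Effective actions for the eigenvalues
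were developed in \cite{ocon,poly}. The string modes of \cite{st} give a useful
picture: modes of high angular momentum act as hopping terms whose amplitude is
inversely proportional to the distance.

On the mathematical side, mobility edges have been established for L\'evy
matrices \cite{abl}, critical Erd\H os--R\'enyi graphs \cite{adk}, and the
Anderson model on trees and random regular graphs of large degree \cite{al,ll}.
Closer to our problem are the power-law band matrices \cite{mirlin,fyy}, their
hierarchical version \cite{vsw}, and the Rosenzweig--Porter models
\cite{vsw,ceh}, in which a given matrix is perturbed by mean-field noise. A
mobility edge for a model of the last kind is found in \cite{ceh}, and our
threshold obeys the same criterion, namely that the hopping amplitude equals the
level spacing. The fuzzy field does not reduce to these models. Its entries are
correlated, its potential is logarithmically correlated, and it has hopping of
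order one on every scale.

We show that the free field of fixed mass has a mobility edge, and we locate it
exactly to leading order. Counted from either end of the spectrum, it lies at
the level of rank $N^{1/2+o(1)}$. On both sides we determine the gap ratios and
the spatial extent of the eigenvector for a typical level. The main new tool is
Lemma~\ref{range}: by rotation invariance, averaging a nonresonant resolvent
over the high modes gives an operator of finite range. This replaces the spatial
independence on which proofs of localization usually rest.

\section{The ensemble and its spectrum}

\subsection{The ensemble and the result}

Let $J_1,J_2,J_3$ generate the $N$-dimensional irreducible representation of
$SU(2)$. As in \cite{npt}, the hermitian matrix $M$ has density proportional to
$e^{-S}$, where
\begin{equation}
S=\frac12\sum_i\Tr\big(M[J_i,[J_i,M]]\big)+\frac{\mu^2}{2}\Tr M^2 .
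\end{equation}
The mass $\mu>0$ is fixed. We put $H=\sqrt N\,M$ and $L=\log N$.

Let $T_{lm}$, $0\le l<N$, $|m|\le l$, be a hermitian basis of matrices of spin
$l$, orthonormal for the trace. We say that a random matrix has \emph{weights}
$w_l$ if it equals $\sum\sqrt{w_l}\,g_{lm}T_{lm}$ with independent standard
normal $g_{lm}$. Its expected square is then $N^{-1}\sum(2l+1)w_l$ times the
identity. Weights add for independent sums, constant weights give the GUE, and
$H$ has weights
\begin{equation}
c_l=\frac{N}{l(l+1)+\mu^2}.
\end{equation}

Denote the levels of $H$ by $\lambda_1>\dots>\lambda_N$ and the normalized
eigenvectors by $\psi_k$. Let $|x\ra$, $x\in S^2$, be the spin coherent states
and $\sigma$ the uniform probability measure on the unit sphere. The weight of
$\psi$ in a set $S$, and the largest weight of $\psi_k$ in a cap of radius
$\delta$, are
\begin{equation}
P_\psi(S)=N\int_S|\la x|\psi\ra|^2\,d\sigma(x),\qquad
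q_k(\delta)=\max_x P_{\psi_k}\big(\{y:|y-x|\le\delta\}\big).
\end{equation}
We have $P_\psi(S^2)=\|\psi\|^2$, and the smallest resolvable length is
$N^{-1/2}$. To describe spacings without unfolding the spectrum, fix $p\ge1$ and
put
\begin{equation}
s_k=\lambda_k-\lambda_{k+1},\qquad
\Gamma_k=\Big(\frac{s_{k+1}}{s_k},\dots,\frac{s_{k+p}}{s_k}\Big).
\end{equation}
Let $\Gamma^{\rm sine}$ and $\Gamma^{\rm Poi}$ be the same ratios at a typical
point (that is, under the Palm measure) of the GUE sine process and of the
Poisson process. In the second case the gaps are independent exponential
variables.

\begin{theorem}
Fix $\mu>0$ and $0\le\gamma<\sqrt2$, and let $K$ be the number of levels of $H$
in $[\gamma L,\infty)$. As $N\to\infty$, in probability,
\begin{equation}\label{count}
\frac{\log K}{L}\to1-\frac{\gamma^2}{2},\qquad \frac{\lambda_1}{L}\to\sqrt2 .
\end{equation}
Given $H$, choose $k$ uniformly in $\{1,\dots,K\}$. For all fixed $0<a<1/2$ and
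$p\ge1$, the following hold under the joint law of $H$ and $k$.
\begin{enumerate}
\item[(i)] If $\gamma<1$, then $q_k(N^{-a})\to0$ in probability and
$\Gamma_k\to\Gamma^{\rm sine}$ in law.
\item[(ii)] If $\gamma>1$, then $q_k(N^{-a})\to1$ in probability and
$\Gamma_k\to\Gamma^{\rm Poi}$ in law.
\end{enumerate}
\end{theorem}

By (\ref{count}), $\lambda_k/L\to\gamma$, so the theorem describes typical levels
at energy $(\gamma+o(1))L$. The symmetry $H\to-H$ gives the lower half of the
spectrum. From now on we write
\[
E=\gamma L,\qquad \bK=N^{1-\gamma^2/2}.
\]

The threshold can be guessed as follows. The modes with $l\lesssim\sqrt N$ act as
a potential, which exceeds $E$ on about $\bK$ of the $N$ elementary cells. The
other modes connect two distant cells with amplitude $N^{-1/2}$. This exceeds the
level spacing $1/\bK$ exactly when $\gamma<1$.

We call a quantity \emph{negligible} if it is $O(N^{-d})$ for every $d$. An event
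holds \emph{with overwhelming probability} (w.o.p.) if its complement has
negligible probability. Such complements can be ignored in expectations of
polynomially bounded variables. Positive constants $C,c$ may change from line to
line, and $N$ is always large.

\subsection{Separation of the low modes}

We first need to know that the high modes are small compared with $L$.

\begin{lemma}\label{norm}
A matrix with weights at most $2\min(1,c_l)$ has norm at most $L^{2/3}$ w.o.p.
\end{lemma}

\begin{proof}
If $X$ has weights $w_l$ and $s^2=\|\EE X^2\|$, then $\EE\|X\|\le Cs\sqrt L$ and
$\EE\|X\|\le C(s+L^{3/2}\max\sqrt{w_l})$; see \cite[(1.2), (1.11)]{bbvh}. Apply
the first bound to the modes $l\le L^2\sqrt N$, for which $s^2\le C\log L$. Apply
the second to the others, for which $s^2\le CL$ and $w_l\le2L^{-4}$. The expected
norm is thus $O(\sqrt{L\log L})$. The norm is a $\sqrt2$-Lipschitz function of
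the $g_{lm}$, so Gaussian concentration finishes the proof.
\end{proof}

Let $Q(f)=N\int f(x)\,|x\ra\la x|\,d\sigma$. This map preserves positivity, and
$Q(1)=1$. With real spherical harmonics orthonormal for $\sigma$, the basis can
be chosen so that (see \cite{st})
\begin{equation}\label{berezin}
\la x|T_{lm}|x\ra=\sqrt{b_l/N}\;Y_{lm}(x),\qquad
Q(Y_{lm})=\sqrt{Nb_l}\;T_{lm},\qquad
b_l=\prod_{i=1}^l\frac{N-i}{N+i}.
\end{equation}
Here $b_l=0$ for $l\ge N$, and $1-l(l+1)/N\le b_l\le e^{-l(l+1)/N}$.

Let $\mathsf p_\tau$ be the heat kernel of the sphere relative to $\sigma$. Let
$h_s$ be the ordinary free field with heat kernel cutoff, that is, the centered
Gaussian field with
\begin{equation}\label{cov}
\EE\,h_s(x)h_{s'}(y)=\int_s^\infty e^{-\mu^2\tau}\mathsf p_\tau(x,y)\,d\tau
=-\log\big(|x-y|^2+s\big)+O(1),\qquad 0<s'\le s\le16 .
\end{equation}
Put $h=h_{1/N}$. Then $Q(h)$ has weights $c_lb_le^{-1/c_l}$. By the bounds on
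$b_l$, these fall short of $c_l$ by an amount between $\frac12\min(1,c_l)$ and
$2\min(1,c_l)$. Since $e^{-2l/\sqrt N}\le\min(1,c_l)$, we can write $H$ as an
independent sum
\begin{equation}
H=Q(h)+W_0+W,
\end{equation}
where $W_0$ has weights $\frac14e^{-2l/\sqrt N}$ and the weights of $W$ satisfy
\begin{equation}\label{weights}
\tfrac14\min(1,c_l)\le w_l\le2\min(1,c_l).
\end{equation}
The field $\tilde h(x)=\la x|Q(h)|x\ra$ is obtained from $h$ by multiplying its
modes by $b_l$, so $h-\tilde h$ has bounded variance. The gradients of these
fields have polynomially bounded variance. The Dudley and Borell inequalities
then give, w.o.p.,
\begin{equation}\label{sup}
\|h\|_\infty\le L^{3/2},\qquad \|h-\tilde h\|_\infty\le L^{2/3}.
\end{equation}

Next we extract an independent random potential from $W_0$. Take
$n=\lceil NL^4\rceil$ independent uniform \emph{sites} $x_\alpha\in S^2$, and put
$\pi_\alpha=|x_\alpha\ra\la x_\alpha|$. We use the \emph{scaled distance}
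$\sqrt N|x-y|$, written $|\alpha-\beta|$ for two sites. The set of \emph{thick}
sites is
\begin{equation}
\cT=\{\alpha:h(x_\alpha)>E_0\},\qquad E_0=E-L^{3/4}.
\end{equation}
For $\Lambda\subset\cT$ let $D_\Lambda=\sum_{\alpha\in\Lambda}\pi_\alpha$, and
put $D=D_\cT$. Define $V:\mathbb C^{\cT}\to\mathbb C^N$ by
$Ve_\alpha=|x_\alpha\ra$, so that $D=VV^*$.

\begin{lemma}\label{split}
On an enlarged probability space we have, w.o.p.,
\begin{equation}
H=Z+W+\sum_{\alpha\in\cT}v_\alpha\pi_\alpha .
\end{equation}
Given $h$ and the sites, $Z$, $W$ and the $v_\alpha$ are independent, and
$v_\alpha$ is normal with mean $2$ and variance $L^{-6}$. Moreover, w.o.p.,
\[
1\le v_\alpha\le3,\qquad \|D\|\le2L^4,\qquad \|H\|\le\tfrac12L^2,\qquad
-7L^4\le Z\le E-\tfrac12L^{3/4},
\]
and $Z$ differs negligibly from a hermitian matrix with spins at most
$L^2\sqrt N$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite{tropp} in the following form. A sum
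of independent positive matrices of bounded norm and dimension at most $N^2$,
whose mean has norm $O(L^4)$, is w.o.p.\ within $L^3$ of its mean. Applied to all
the $\pi_\alpha$, this gives $\|D\|\le2L^4$.

Let $\mathcal W$ be the covariance of $W_0$, an operator on the space of
hermitian matrices. By (\ref{berezin}), the vector $\mathcal W^{-1/2}\pi_\alpha$
has squared length $4N^{-1}\sum(2l+1)b_le^{2l/\sqrt N}\le C$. Its second moment
operator has eigenvalues $4b_le^{2l/\sqrt N}/N\le C/N$. Hence w.o.p.\
$L^{-6}\sum\pi_\alpha\otimes\pi_\alpha\le\mathcal W$. Given $h$ and the sites, we
may therefore write $W_0=W_0'+\sum_\cT(v_\alpha-2)\pi_\alpha$ with $W_0'$
independent of the $v_\alpha$. Put
\[
Z=Q(h)+W_0'-2D=Q(h)+W_0-\sum_{\cT}v_\alpha\pi_\alpha .
\]
The function $f=(h-E_0)_+/(2L^{3/2})$ lies between $0$ and $1$ by (\ref{sup}).
Bernstein's inequality for the matrices $f(x_\alpha)\pi_\alpha$ gives
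$L^4Q(f)\le D+L^3$, whence $Q(h)\le E_0+D+2\sqrt L$. The bounds on $Z$ and $H$
now follow from Lemma~\ref{norm}. Finally, the components of $Q(h)$, $W_0$ and
$\pi_\alpha$ with $l>L^2\sqrt N$ are negligible w.o.p.
\end{proof}

\subsection{Counting levels and thick sites}

We can now prove (\ref{count}). Jensen's inequality, in the form of Berezin and
Lieb, gives
\[
N\int e^{\theta\tilde h}\,d\sigma\le\Tr e^{\theta Q(h)}
\le N\int e^{\theta h}\,d\sigma .
\]
By Kahane's theorem on multiplicative chaos \cite{kahane}, for
$0\le\theta<\sqrt2$ the martingale
$\int\exp(\theta h_s-\theta^2\EE h_s^2/2)\,d\sigma$ has an almost surely finite
and positive limit as $s\to0$. With (\ref{sup}) and Lemma~\ref{norm} this yields
$\Tr e^{\theta H}=N^{1+\theta^2/2+o(1)}$ in probability.

Taking $\theta=\gamma$ gives $K\le N^{o(1)}\bK$, and letting
$\theta\uparrow\sqrt2$ gives $\lambda_1\le(\sqrt2+o(1))L$. Comparison with the
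exponents $\theta\pm\delta$ shows that the levels with
$|\lambda/L-\theta|>\delta$ contribute a fraction at most $N^{-\delta^2/2+o(1)}$
of $\Tr e^{\theta H}$. The remaining levels therefore number at least
$N^{1-\theta^2/2-\theta\delta+o(1)}$. Taking $\theta=\gamma+\delta$ with $\delta$
small proves the lower bound on $K$, and with it the lower bound on $\lambda_1$.

We also need the geometry of $\cT$. Call $\alpha\in\cT$ \emph{$\eta$-regular} if
\begin{equation}
\#\{\beta\in\cT:|\beta-\alpha|\le r\}\le N^\eta r^{2-\gamma^2}
\qquad\text{for all }r\ge1 .
\end{equation}
Let $\cP_a$ be the partition of $S^2$ obtained by radial projection of a square
grid of mesh comparable to $N^{-a}$ on a cube. For a cell $\Omega$, write
$\cT_\Omega$ for its thick sites and $D_\Omega=D_{\cT_\Omega}$.

\begin{lemma}\label{thick}
We have $\EE|\cT|\le N^{o(1)}\bK$. For each $\eta>0$ there is $c>0$ such that the
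expected number of thick sites that are not $\eta$-regular is at most
$N^{-c}\bK$. For each $0<a<1/2$ there is $c>0$ such that, with probability
tending to one,
\begin{equation}\label{cells}
\sum_{\Omega\in\cP_a}|\cT_\Omega|^2\le N^{-c}\bK^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the Gaussian tail bound. For the second, put $\theta=\eta/4$.
W.o.p.\ each site has at most $N^{\eta/2+o(1)}$ sites within distance $N^\theta$.
Let $r\in[N^\theta,4\sqrt N]$ be a power of two, and put $L'=\log(N/r^2)$ and
$\hat h=h_{r^2/N}(x_\alpha)-\gamma L'$. By (\ref{cov}),
\[
\PP(\alpha\in\cT,\ \hat h>\theta L)
\le\EE\,e^{\gamma(h(x_\alpha)-E_0)+\theta(\hat h-\theta L)}
\le N^{-\gamma^2/2-\theta^2/2+o(1)}.
\]
Now fix two sites with $r/2<|\beta-\alpha|\le r$. The variance of
$h(x_\alpha)+h(x_\beta)-\hat h$ is $2L-L'+O(1)$, so
\[
\PP(\alpha,\beta\in\cT,\ \hat h\le\theta L)
\le\EE\,e^{\gamma(h(x_\alpha)+h(x_\beta)-2E_0-\hat h+\theta L)}
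\le N^{-\gamma^2/2+\gamma\theta+o(1)}\,r^{-\gamma^2}.
\]
This annulus contains $O(L^4r^2)$ sites on average. By Markov's inequality, the
expected number of $\alpha\in\cT$ with more than $N^{3\eta/4}r^{2-\gamma^2}$
thick sites in the annulus is at most
$N^{o(1)}(N^{-\theta^2/2}+N^{-\eta/4})\bK$. Summing over $r$ proves the second
claim.

The left side of (\ref{cells}) is at most $|\cT|$ times the sum of
$CN^{\eta-a(2-\gamma^2)}\bK$ and the number of irregular sites. Take
$\eta=a(2-\gamma^2)/2$.
\end{proof}

\subsection{Averaging over the potential and over the high modes}

The potential $v$ gives two standard estimates. Let $\Pi_S$ be the spectral
projections of $B+\sum_\cT v_\alpha\pi_\alpha$, where $B$ is any hermitian matrix
independent of $v$. Write $\Tr\wedge^2$ for the sum of the principal $2\times2$
minors. For a Borel set $S$ not depending on $v_\alpha$, and for an interval $I$,
\begin{equation}\label{wm}
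\EE_{v_\alpha}\la x_\alpha|\Pi_S|x_\alpha\ra\le L^3|S|,\qquad
\EE_v\Tr\wedge^2(\Pi_ID_\Lambda\Pi_I)\le CL^6|\Lambda|^2|I|^2 .
\end{equation}
The first bound is spectral averaging \cite{sw}: the spectral measure of a unit
vector, integrated over the coupling of its own projection, is Lebesgue measure.

For the second, the trace is the sum over pairs $\alpha,\beta\in\Lambda$ of the
corresponding minor of $V^*\Pi_IV$. Bound $\Pi_I$ by $2|I|$ times the imaginary
part of the resolvent at height $|I|$ above the midpoint of $I$. By the resolvent
identity, the $2\times2$ matrix of this resolvent between $|x_\alpha\ra$ and
$|x_\beta\ra$ is $g=({\rm diag}(v_\alpha,v_\beta)-\Sigma)^{-1}$, where
$\Im\Sigma>0$ and $\Sigma$ does not depend on $v_\alpha,v_\beta$. Minami's lemma
\cite{minami,gv} states that
$\iint\det\Im g\,dv_\alpha dv_\beta\le\pi^2$, and (\ref{wm}) follows.

Lemmas \ref{norm} and \ref{split} give $H\le E-\frac13L^{3/4}+3D$. Hence, w.o.p.,
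\begin{equation}\label{cover}
\la\psi|D|\psi\ra\ge\|\psi\|^2\quad
\text{on the spectral subspace of $H$ for }[E-1,\infty).
\end{equation}
Combining this with (\ref{wm}) gives two bounds, conditionally on $h$ and the
sites and up to negligible terms. For $I\subset[E-1,\infty)$ and $\delta\le1$,
\begin{equation}\label{pairs}
\begin{gathered}
\EE\,\#\{k:\lambda_k\in I\}\le L^3|\cT|\,|I|,\\
\EE\,\#\{j\ne k:\lambda_j,\lambda_k\ge E-1,\ |\lambda_j-\lambda_k|\le\delta\}
\le CL^8|\cT|^2\delta .
\end{gathered}
\end{equation}

We now come to the average over the high modes. Fix an energy $u\in[E-1,L^2]$ and
put $F(\lambda)=1/\max(u-\lambda,1)$, so that w.o.p.\ $F(Z+W)=(u-Z-W)^{-1}$. For
$r\ge L^2$, let $\cF_r$ be generated by $h$, the sites, $Z$, $v$ and the modes of
$W$ with $l\le r\sqrt N$. Define
\begin{equation}
R_r=\EE\big[F(Z+W)\,\big|\,\cF_r\big].
\end{equation}
This matrix does not depend on $v$, has norm at most one, and equals $F(Z+W)$ for
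$r\ge\sqrt N$.

\begin{lemma}\label{range}
(a) W.o.p., $\la x|R_r|y\ra$ is negligible whenever the scaled distance of $x$
and $y$ is at least $L^8r$. The same holds for $F(Z)$ with $r=L^2$,
simultaneously for all $u$.

(b) If $r'>r$ and $f,g$ are $\cF_r$-measurable unit vectors, then w.o.p.\
$|\la f|R_{r'}-R_r|g\ra|\le L/r$.
\end{lemma}

\begin{proof}
(a) On $[-8L^4,u-1]$ we have
$F(\lambda)=(9L^4)^{-1}\sum_{i\ge0}\big(1-(u-\lambda)/(9L^4)\big)^i$. Truncation
at degree $L^7$ gives a polynomial $\tilde F$ with negligible error. Write
$W=W_\le+W_>$, cutting at spin $r\sqrt N$. Let $B$ be the sum of $W_\le$ and the
approximation to $Z$ in Lemma~\ref{split}. By Lemma~\ref{norm}, w.o.p.\ $R_r$
differs negligibly from
\[
\mathcal R(B)=\EE_{W_>}\Big[\tilde F(B+W_>)\,\mathbf 1_{\|W_>\|\le L^{2/3}}\Big].
\]
The law of $W_>$ is rotation invariant, so $\mathcal R$ is an $SU(2)$-equivariant
polynomial map. Its part of degree $i$ is a linear intertwiner applied to
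$B^{\otimes i}$. Since $B$ has spins at most $r\sqrt N$, addition of angular
momenta shows that $\mathcal R(B)$ has spins at most $l=L^7r\sqrt N$.

Such a matrix changes the eigenvalue of $e\cdot J$ by at most $l$, for any unit
vector $e$. Take $e$ parallel to $x-y$. In the state $|x\ra$, the observable
$e\cdot J$ is a sum of $N-1$ independent variables with values $\pm\frac12$. By
Hoeffding's inequality it lies within $L\sqrt N$ of $\frac12(N-1)\,e\cdot x$, up
to negligible probability. The same holds for $|y\ra$, and the two means differ
by more than $l+2L\sqrt N$. This proves (a) for $R_r$. For $F(Z)$, omit $W$ from
the argument.

(b) The function $F$ is $1$-Lipschitz, so it is also $1$-Lipschitz on hermitian
matrices in the Hilbert--Schmidt norm. The modes with $l>r\sqrt N$ have weights
at most $2/r^2$. Given $\cF_r$, the quantity $\la f|R_{r'}|g\ra$ is therefore a
$(\sqrt2/r)$-Lipschitz function of standard normal variables, with mean
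$\la f|R_r|g\ra$. Apply Gaussian concentration.
\end{proof}

As a first application, an eigenvector is located where its values on $\cT$ are.
If $H\psi=u\psi$ with $u\ge E-1$ and $\|\psi\|=1$, then
$\psi=(u-Z)^{-1}W\psi+(u-Z)^{-1}VvV^*\psi$, where $v={\rm diag}(v_\alpha)$. The
first term has norm $O(L^{-1/12})$. Let $S^+$ be the set of thick sites within
scaled distance $L^{10}$ of $S\subset S^2$. Lemma~\ref{range}(a) gives, w.o.p.\
for all such $\psi$ and $S$,
\begin{equation}\label{husimi}
P_\psi(S)^{1/2}\le CL^{-1/12}+L^2\la\psi|D_{S^+}|\psi\ra^{1/2}.
\end{equation}

\section{The localized case}

In this section $1<\gamma<\sqrt2$. A large ball of radius $r$ about a regular
site then contains far fewer than $r$ thick sites, while the hopping at that
scale is $1/r$. This is the condition for the absence of resonances in Levitov's
counting \cite{levitov}. We turn it into a proof by an induction on scales, in
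the tradition of \cite{fs}.

\subsection{Induction on scales}

Fix $0<\nu\le1/8$ and put
\[
\kappa=\nu(\gamma^2-1)/12,\qquad r_j=N^{j\kappa},\qquad \ell_j=L^9r_j,\qquad
1\le j\le j_*,
\]
where $j_*$ is the first index with $r_j\ge\sqrt N$. The number of scales does
not depend on $N$. At a fixed energy $u\in[E-1,L^2]$ we introduce the
Birman--Schwinger matrices on $\mathbb C^\cT$,
\begin{equation}
A_j=v^{-1}-V^*R_{r_j}V,\qquad A=A_{j_*}.
\end{equation}
W.o.p.\ $\|A_j\|\le L^5$, and the entries of $A_j$ beyond distance $L^8r_j$ are
negligible. Let $G_j^\Lambda$ be the inverse of the restriction of $A_j$ to
$\Lambda\subset\cT$.

We condition on $h$ and the sites, and all sets $\Lambda$ below are determined by
them. Call an event \emph{likely} if it fails with conditional probability at
most $N^{-\kappa+o(1)}$, outside a negligible set of conditions. We shall
intersect only boundedly many likely events.

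The variables $1/v_\alpha$ have densities at most $CL^3$. By spectral averaging,
the restriction of $A_j$ to $\Lambda$ has on average at most $CL^3|\Lambda||I|$
eigenvalues in an interval $I$. Exclude eigenvalues of modulus below
$1/(t|\Lambda|)$, and apply Markov's inequality to the sum of the inverse moduli
of the others. This gives
\begin{equation}\label{apriori}
\PP\big(\Tr|G_j^\Lambda|>t|\Lambda|\big)\le CL^4/t,\qquad 1\le t\le N^2 .
\end{equation}
In particular $\|G_j^\Lambda\|\le N^3$ is likely for any $\Lambda$.

\begin{lemma}\label{step}
Let $j<j_*$, $\alpha\in\Lambda$ and $|\Lambda|\le N^{-3\kappa}r_j$. Put
$G=G_j^\Lambda$ and $G'=G_{j+1}^\Lambda$, and let $\delta$ be the restriction of
$A_j-A_{j+1}$ to $\Lambda$. It is likely that
\[
\|G\|\le N,\qquad \big\||G|^{1/2}\delta\,|G|^{1/2}\big\|\le N^{-\kappa},\qquad
\|(G'-G)e_\alpha\|\le N^{-\kappa}\|Ge_\alpha\| .
\]
\end{lemma}

\begin{proof}
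By (\ref{apriori}), $\Tr|G|\le N^{-2\kappa}r_j\le N$ is likely. The eigenvectors
of $G$ and the unit vector along $Ge_\alpha$ are $\cF_{r_j}$-measurable. By
Lemma~\ref{range}(b), the matrix elements of $\delta$ between these vectors are
w.o.p.\ at most $\varepsilon=2L^5/r_j$. Hence
\[
\big\||G|^{1/2}\delta\,|G|^{1/2}\big\|_{\rm HS}\le\varepsilon\Tr|G|,\qquad
\big\||G|^{1/2}\delta\,Ge_\alpha\big\|
\le\varepsilon(\Tr|G|)^{1/2}\|Ge_\alpha\|,
\]
and $\varepsilon\Tr|G|\le2L^5N^{-2\kappa}$. The last claim follows from
\[
G'-G=|G|^{1/2}\big({\rm sgn}\,G-|G|^{1/2}\delta\,|G|^{1/2}\big)^{-1}
|G|^{1/2}\delta\,G .\qedhere
\]
\end{proof}

The next lemma says that a sparsely occupied annulus is an insulator, whatever
lies on either side of it. Fix a site $\alpha$ and put
$\rho(\beta)=|\beta-\alpha|$. For $I=[s,s')$, the \emph{block across $I$} of a
matrix on $\Lambda$ is its block between $\Lambda_-=\{\rho<s\}$ and
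$\Lambda_+=\{\rho\ge s'\}$.

\begin{lemma}\label{ring}
Fix constants $C_0$ and $d$. Suppose that $|I|\ge\ell_j$ and that at most
$C_0N^{-5\kappa}|I|$ sites of $\Lambda$ have $\rho\in I$. Then it is likely that
the block of $G_j^\Lambda$ across $I$ has norm at most $N^{-d}$.
\end{lemma}

\begin{proof}
We use induction on $j$, for all $C_0$ and $d$ at once. Passing to a subinterval
and doubling $C_0$, we may assume that $|I|=\ell_j$. Let $\Sigma$ be the set of
sites of $\Lambda$ with $\rho\in I$. Eliminating $\Sigma$ by a Schur complement
gives
\[
(G_j^\Lambda)_{-+}=-(G_j^{\Lambda_-\cup\Sigma})_{--}\,\Theta\,(G_j^\Lambda)_{++},
\qquad
\Theta=(A_j)_{-+}-(A_j)_{-\Sigma}\,G_j^\Sigma\,(A_j)_{\Sigma+}.
\]
By (\ref{apriori}) it suffices to show that $\|\Theta\|\le N^{-d-6}$ is likely.
The term $(A_j)_{-+}$ is negligible. This settles the case of empty $\Sigma$,
which includes $j=1$, because there $|\Sigma|\le C_0L^9N^{-4\kappa}<1$.

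For $j>1$ we have $|\Sigma|\le N^{-3\kappa}r_{j-1}$. Lemma~\ref{step}, with
$G=G_{j-1}^\Sigma$, gives
\[
G_j^\Sigma=\sum_{i\ge0}G(\delta G)^i,\qquad \|G(\delta G)^i\|\le N^{1-\kappa i}.
\]
Choose a constant $i_0$ with $\kappa i_0\ge d+9$, and divide $I$ into $2i_0+2$
equal parts. Each part satisfies the hypothesis at scale $j-1$, with a larger
$C_0$. It is therefore likely that the block of $G$ across each part is smaller
than any prescribed power of $1/N$. Each part is longer than $L^8r_j$, so the
block of $\delta$ across it is negligible.

Up to these errors, $G$ and $\delta$ are block tridiagonal with respect to the
parts. A term with $i<i_0$ has fewer than $2i_0$ factors, each of norm at most
$N$, so it connects the first part with the last only through the errors. Thus
the block of $G_j^\Sigma$ between these two parts is $O(N^{-8-d})$. Up to
negligible terms, $(A_j)_{-\Sigma}$ reaches only the first part and
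$(A_j)_{\Sigma+}$ only the last. The bound on $\Theta$ follows.
\end{proof}

\subsection{Eigenvectors}

Let $\cT_0$ consist of the $\kappa$-regular sites whose scaled distance from the
cell boundaries of $\cP_{1/4}$ exceeds $N^\nu$. These boundaries have total
length $O(N^{1/4})$, so the excluded neighborhood has area $O(N^{\nu-1/4})$.
Lemma~\ref{thick} and rotation invariance give
$\EE|\cT\setminus\cT_0|\le N^{-c}\bK$. Call a level \emph{localized} if its
eigenvector satisfies
\begin{equation}\label{loc}
\sum_{\beta\in\cT,\ |\beta-\alpha|>N^\nu}|\la x_\beta|\psi\ra|^2\le N^{-\kappa}
\qquad\text{for some }\alpha\in\cT_0 .
\end{equation}

\begin{proposition}\label{localized}
For some $c>0$, the expected number of levels above $E-1$ that are not localized
is at most $N^{-c}\bK$.
\end{proposition}

\begin{proof}
Fix $\alpha\in\cT_0$ and $u$. By the choice of $\kappa$, the ball of radius
$r\ge N^{\nu/2}$ about $\alpha$ contains at most $N^{-5\kappa}r$ thick sites. Let
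$j_0$ be the first index with $r_j\ge N^{\nu/2}$. For $j\ge j_0$ put
\[
\Lambda_j=\{\beta\in\cT:|\beta-\alpha|\le3\ell_j\},\qquad
\phi_j=G_j^{\Lambda_j}e_\alpha .
\]
The following statements are all likely. By Lemma~\ref{ring} with
$I=[1,1+\ell_j)$, the part of $\phi_j$ outside radius $1+\ell_j$ has norm at most
$N^{-6}$. Hence $A_j\phi_j=e_\alpha+O(N^{-5})$, and so
$G_j^{\Lambda_{j+1}}e_\alpha=\phi_j+O(N^{-2})$. Also $\|\phi_j\|\ge L^{-5}$ and
$|\Lambda_{j+1}|\le N^{-3\kappa}r_j$. Lemma~\ref{step} now gives
$\|\phi_{j+1}-\phi_j\|\le2N^{-\kappa}\|\phi_j\|$. Since $\Lambda_{j_*}=\cT$ and
$3\ell_{j_0}\le N^\nu$, the vector $\phi=A^{-1}e_\alpha$ satisfies
\begin{equation}\label{tail}
\|\mathbf 1_{\rho>N^\nu}\,\phi\|\le CN^{-\kappa}\|\phi\| .
\end{equation}

We pass to eigenvectors by the argument of Simon and Wolff \cite{sw}. If the
restriction of $A$ to $\cT\setminus\{\alpha\}$ is invertible, there is a unique
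vector $\phi^\alpha(u)$ which equals $1$ at $\alpha$ and for which $A\phi^\alpha$
vanishes off $\alpha$. It does not depend on $v_\alpha$, and at fixed $u$ it is
almost surely proportional to $A^{-1}e_\alpha$. Let $S_\alpha$ be the set of
$u\in[E-1,L^2]$ at which this restriction is singular or $\phi^\alpha(u)$
violates (\ref{tail}). This set does not depend on $v_\alpha$, and
$\EE|S_\alpha|\le N^{-\kappa+o(1)}$ by Fubini's theorem.

If $H\psi=u\psi$, then $\phi=vV^*\psi$ is a null vector of $A$ at energy $u$.
When $u\notin S_\alpha$ and $\la x_\alpha|\psi\ra\ne0$, it is proportional to
$\phi^\alpha(u)$, and (\ref{tail}) implies (\ref{loc}). By (\ref{cover}), the
number of levels above $E-1$ that are not localized is therefore at most
\[
|\cT\setminus\cT_0|+\sum_{\alpha\in\cT_0}\la x_\alpha|\Pi_{S_\alpha}|x_\alpha\ra ,
\]
where $\Pi$ refers to $H$. The first bound in (\ref{wm}) completes the proof.
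\end{proof}

Given $a<1/2$, take $\nu<1/2-a$. For a localized level, apply (\ref{husimi}) to
the complement of the cap of radius $N^{-a}$ about $x_\alpha$. This gives
$q_k(N^{-a})\ge1-CL^{-1/6}$. Since $K=N^{o(1)}\bK$, the first half of (ii) is
proved.

\subsection{Level spacings}

We shall make a perturbation which is too small to change the law of $H$, but
which moves neighboring levels independently through many spacings. That
independent displacements produce a Poisson process is a classical observation
\cite{dobrushin}.

Choose $c\le\kappa/2$ with $N^c\le\bK$, so small that with probability tending to
one (\ref{cells}) holds for $\cP_{1/4}$ and at most $N^{-c}\bK$ levels above
$E-1$ are not localized. Put
\[
\eta=c/20,\qquad \epsilon=N^\eta/\bK,\qquad \Delta=N^{3\eta}\epsilon .
\]
Assign to a localized level the cell $\Omega_k\in\cP_{1/4}$ of its site $\alpha$.
Then $\la\psi_k|D-D_{\Omega_k}|\psi_k\ra\le N^{-\kappa}$. Call $k\le K$
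\emph{clean} if
\begin{enumerate}
\item at most $N^{2\eta}$ levels lie within $L^7\epsilon$ of $\lambda_k$, and at
most $N^{5\eta}$ lie within $2\Delta$;
\item all levels within $\Delta$ of $\lambda_k$ are localized, in distinct cells.
\end{enumerate}
All but $o(K)$ indices are clean; this and the counts below hold with probability
tending to one. Indeed, by (\ref{pairs}) the first condition fails for at most
$N^{-\eta+o(1)}\bK$ indices. Two levels localized in the same cell $\Omega$ give
a principal minor of $D_\Omega$ of size at least $1/2$, by (\ref{cover}). By
(\ref{wm}) and (\ref{cells}), there are at most $N^{4\eta-c+o(1)}\bK$ such pairs
at distance at most $2\Delta$. A level that belongs to such a pair, or is not
localized, lies within $\Delta$ of at most $N^{5\eta}$ levels satisfying the
first condition. So the second condition removes at most $N^{9\eta-c+o(1)}\bK$
further indices.

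Let $\zeta_\Omega$ be independent variables with density $\frac12e^{-|\zeta|}$,
and put
\begin{equation}
H'=H+\epsilon\,\Xi,\qquad \Xi=\sum_\Omega\zeta_\Omega D_\Omega .
\end{equation}
W.o.p.\ $|\zeta_\Omega|\le L^2$ and $\|\Xi\|\le2L^6$. The perturbation shifts
each $v_\alpha$ by at most $\epsilon L^2$. This changes the law of $v$ by at most
$\epsilon L^5|\cT|^{1/2}\to0$ in total variation. It therefore suffices to find
the gap ratios of $H'$.

Write matrix elements in the eigenbasis of $H$. For clean $k$ put
\[
\hat\lambda_k=\lambda_k+\epsilon D_{kk}\zeta_{\Omega_k},\qquad
\chi_k=\epsilon\sum_{|\lambda_j-\lambda_k|>\Delta}
\frac{\Xi_{jk}}{\lambda_k-\lambda_j}\,\psi_j .
\]
Here $1\le D_{kk}\le2L^4$ and $\|\chi_k\|\le2L^6N^{-3\eta}$. If
$|\lambda_j-\lambda_k|\le\Delta$, localization in distinct cells gives
$\Xi_{jk}=\delta_{jk}D_{kk}\zeta_{\Omega_k}+O(L^4N^{-\kappa/2})$. Hence
\begin{equation}\label{quasi}
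\|(H'-\hat\lambda_k)(\psi_k+\chi_k)\|
\le\epsilon N^{o(1)}\big(N^{5\eta/2-\kappa/2}+N^{-3\eta}\big)
\le\epsilon N^{-3\eta+o(1)},
\end{equation}
and $H'$ has a level within this distance of $\hat\lambda_k$.

Condition on $H$, $h$ and the sites. Let $\varrho_j$ be the density of
$\hat\lambda_j$, and let $\varrho$ be the sum of the $\varrho_j$ over clean $j$.
We have $\varrho_j\le1/(2\epsilon)$ and $|(\log\varrho_j)'|\le1/\epsilon$.
W.o.p., only indices with $|\lambda_j-\lambda_k|\le L^7\epsilon$ contribute more
than negligibly to $\varrho(\hat\lambda_k)$, or have $\hat\lambda_j$ within
$\epsilon$ of $\hat\lambda_k$. For clean $k$ the variables $\hat\lambda_j$ with
these indices are independent, and
$\epsilon\varrho(\hat\lambda_k)\le N^{2\eta}$ w.o.p. On the other hand, the
expected number of clean $k$ with $\epsilon\varrho(\hat\lambda_k)<N^{\eta/2}$ is,
up to a negligible term,
\[
\int_{-L^2}^{L^2}\varrho\,\mathbf 1_{\epsilon\varrho<N^{\eta/2}}
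\le2L^2N^{\eta/2}/\epsilon=o(K).
\]
For the other $k$, condition also on $\hat\lambda_k$ and consider the points
$\varrho(\hat\lambda_k)(\hat\lambda_j-\hat\lambda_k)$, where $j\ne k$ runs over
the indices just described. They are independent, each has density at most
$N^{-\eta/2}$, and their total density tends to one uniformly on bounded sets.
They therefore converge to a Poisson process of intensity one.

On this scale the error (\ref{quasi}) is at most $N^{-\eta+o(1)}$. Consequently
all but $o(K)$ of the $\hat\lambda_k$ are matched with distinct levels of $H'$,
with errors that are small compared with the neighboring gaps. By Weyl's
inequality and (\ref{pairs}), the numbers of levels of $H'$ above $E$ and above
$E-3L^6\epsilon$ are both $K+o(K)$. So only $o(K)$ of these levels are unmatched.
Inserting or deleting a point affects at most $p+2$ strings of consecutive gaps.
Hence $\Gamma_k\to\Gamma^{\rm Poi}$, which completes the proof of (ii).

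\section{The extended case}

Now let $0\le\gamma<1$. By (\ref{weights}), $w_l\ge t/N$ with $t=1/4$. We can
therefore split off from $W$ an independent GUE matrix $X$ with
$\EE|X_{ij}|^2=t/N$, and write
\begin{equation}
H=H_0+X .
\end{equation}
Let $\xi_j$ and $\varphi_j$ be the eigenvalues and eigenvectors of $H_0$. The
bounds (\ref{wm}) apply to $H_0$. W.o.p.\ $\|H_0\|\le L^2$, and at most $|\cT|$
of the $\xi_j$ lie in $[E-2,\infty)$, because $Z+W-X<E-2$. The difficulty is that
the density of levels near $E$ vanishes like a power of $N$, and we have no local
regularity for it.

Fix $0<a<1/2$, take $c$ from (\ref{cells}), and choose
$0<\eta<\min(c,1-\gamma^2)/20$. Put
\[
\epsilon=N^\eta/\bK,\qquad y_*=\frac1{N\epsilon}=N^{-\gamma^2/2-\eta},\qquad
\vartheta=N^{-\eta}.
\]
The assumption $\gamma<1$ enters through $Ny_*^2\ge N^{18\eta}$.

\subsection{Eigenvectors}

Call a level \emph{dense} if at least $N^{\eta/2}$ levels lie within $\epsilon$
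of it. Dividing $[-L^2,L^2]$ into intervals of length $\epsilon$ shows that at
most $CL^2N^{-\eta/2}\bK$ levels are not dense.

Let $G(z)=(H-z)^{-1}$, written in the basis $\varphi_j$, and let
$g(z)=N^{-1}\Tr G(z)$. W.o.p., for all $j$ and all $z$ with $\Im z=\epsilon$ and
$|\Re z|\le L^2$,
\begin{equation}\label{schur}
\frac1{G_{jj}}=\xi_j-z-tg
+O\Big(L^2\big(N^{-1/2}+y_*+\sqrt{y_*\Im g}\,\big)\Big).
\end{equation}
To see this, write $1/G_{jj}=\xi_j+X_{jj}-z-w^*G^{(j)}w$, where $G^{(j)}$ is the
resolvent of the minor and $w$ is an independent Gaussian column. By interlacing,
$N^{-1}\Tr G^{(j)}=g+O(y_*)$. By the Hanson--Wright inequality, the quadratic
form is w.o.p.\ within $L^2N^{-1}\|G^{(j)}\|_{\rm HS}$ of its mean, and
$\|G^{(j)}\|_{\rm HS}^2=\epsilon^{-1}\Im\Tr G^{(j)}$. A polynomially fine net
makes the estimate uniform in $z$.

Let $\lambda$ be a dense level with eigenvector $\psi$, and put
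$z=\lambda+i\epsilon$, $\omega=z+tg(z)$ and $\psi(j)=\la\varphi_j|\psi\ra$. Then
$\Im g\ge\frac12N^{\eta/2}y_*$, so the error in (\ref{schur}) is $o(\Im\omega)$
and
\[
|\psi(j)|^2\le\epsilon\Im G_{jj}\le\frac{2\epsilon}{|\xi_j-\omega|}.
\]
As $\Im\omega\ge y_*$, the smaller of $|\psi(i)|^2$ and $|\psi(j)|^2$ is at most
$C\epsilon/(|\xi_i-\xi_j|+y_*)$. The larger one, summed over all eigenvectors, is
at most $2$. Hence
\begin{equation}\label{overlap}
\sum_{\psi\ \rm dense}|\psi(i)|^2|\psi(j)|^2
\le\frac{C\epsilon}{|\xi_i-\xi_j|+y_*}.
\end{equation}

Given $H_0$, the law of $H$ is invariant under conjugation by unitary matrices
that are diagonal in the basis $\varphi_j$. We may thus multiply the $\psi(j)$ by
independent uniform phases. Hoeffding's inequality gives, w.o.p.\ for all $\psi$
and $\alpha$,
\[
|\la x_\alpha|\psi\ra|^2\le L^2\sum_j|\psi(j)|^2|\la x_\alpha|\varphi_j\ra|^2 .
\]
For $\Omega\in\cP_a$ let $\mu_\Omega(I)=\Tr(\Pi_ID_\Omega\Pi_I)$, where $\Pi$
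refers to $H_0$. Let $I$ run over consecutive intervals of length $y_*$ covering
$[-L^2,L^2]$. From (\ref{overlap}) we obtain
\[
\sum_{\psi\ \rm dense}\la\psi|D_\Omega|\psi\ra^2
\le CL^4\epsilon\iint\frac{\mu_\Omega(d\xi)\,\mu_\Omega(d\xi')}{|\xi-\xi'|+y_*}
\le\frac{CL^5\epsilon}{y_*}\sum_I\mu_\Omega(I)^2 .
\]
Now $\mu_\Omega(I)^2\le2\Tr\wedge^2(\Pi_ID_\Omega\Pi_I)+2L^4\mu_\Omega(I)$. Sum
over $\Omega$ and average over $v$. By (\ref{wm}) and Lemma~\ref{thick}, with
probability tending to one the result is at most
\[
N^{o(1)}\epsilon\Big(\sum_\Omega|\cT_\Omega|^2+\frac{|\cT|}{y_*}\Big)
\le N^{o(1)}\Big(N^{\eta-c}+\frac1{Ny_*^2}\Big)\bK\le N^{-17\eta}\bK .
\]
So all but $o(K)$ eigenvectors satisfy $\la\psi|D_\Omega|\psi\ra\le N^{-\eta}$
for every cell. A cap of radius $N^{-a}$, enlarged by $L^{10}/\sqrt N$, meets
boundedly many cells. By (\ref{husimi}), $q_k(N^{-a})\le CL^{-1/6}$ for all but
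$o(K)$ indices $k\le K$. This is the first half of (i).

\subsection{Level spacings}

We condition on $H_0$ and recall Biane's description \cite{biane} of the free
convolution of its spectral distribution with the semicircle law of variance $t$.
Put
\[
\Phi(z)=z+\frac tN\sum_j\frac1{z-\xi_j},\qquad
y(x)=\inf\Big\{y>0:\frac tN\sum_j\frac1{(x-\xi_j)^2+y^2}\le1\Big\},
\]
and $\omega(x)=x+iy(x)$. Then $U(x)=\Phi(\omega(x))$ is an increasing
homeomorphism of $\mathbb R$, and the free convolution has density
$\varrho(U(x))=y(x)/(\pi t)$. We have $y\le1/2$, and $|U(x)-x|\le1/2$ by the
Cauchy--Schwarz inequality.

Where $y>0$, the numbers $p_j=t/(N|\omega-\xi_j|^2)$ sum to one. With
$\theta_j=\arg(\omega-\xi_j)$ we have $\Phi'(\omega)=1-\sum p_je^{-2i\theta_j}$.
Since $\Phi'\omega'=U'$ is real and $\Re\omega'=1$, it follows that
\begin{equation}\label{biane}
\Re\Phi'=2\sum_jp_j\sin^2\theta_j,\qquad
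\Re\Phi'\le U'=\frac{|\Phi'|^2}{\Re\Phi'}\le2,\qquad
|\omega'|\le\frac2{\Re\Phi'} .
\end{equation}
Call an energy $U(x)$ \emph{good} if $y(x)\ge y_*$ and
$\Re\Phi'(\omega(x))\ge\vartheta$. Put $K_*=N\int_E^\infty\varrho$.

\begin{lemma}\label{good}
We have $\EE|K-K_*|\le N^{-\eta+o(1)}\bK$. With probability tending to one, the
energies that are not good contribute at most $N^{-\eta/2+o(1)}\bK$ to $K_*$.
\end{lemma}

\begin{proof}
For a smooth compactly supported $f$, \cite[Corollary 2.9]{bbvh} gives
$|\EE_X\Tr f(H)-N\int f\varrho|\le C\|f\|_{W^{6,1}}$. The Gaussian Poincar\'e
inequality gives ${\rm Var}_X\Tr f(H)\le\|f'\|_\infty^2$. Choose $f_\pm$ with
$f_-\le\mathbf 1_{[E,\infty)}\le f_+$ on $[-2L^2,2L^2]$, differing there only
within $\vartheta$ of $E$. Both errors are then $O(\vartheta^{-6})$, which is
less than $\vartheta\bK$. By (\ref{pairs}),
$\EE\Tr(f_+-f_-)(H)\le N^{o(1)}\vartheta\bK$. This proves the first claim.

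The energies with $y<y_*$ contribute at most $CL^2Ny_*=CL^2N^{-\eta}\bK$. Suppose
next that $U(x)\ge E$, $y\ge y_*$ and $\Re\Phi'<\vartheta$. The indices with
$\xi_j<E-2$ contribute at most $1/4$ to $\sum p_j$. Let $\sum'$ run over the
others, of which there are at most $|\cT|$. By H\"older's inequality,
\[
\frac34\le{\sum}'p_j\le\Big(\sum p_j\sin^2\theta_j\Big)^{1/3}
\Big({\sum}'\frac{p_j}{\sin\theta_j}\Big)^{2/3}.
\]
Since $\sin\theta_j=y/|\omega-\xi_j|$, this says that
\[
Ny\le C\sqrt\vartheta\;{\sum}'\frac1{|x-\xi_j|+y_*}.
\]
Integrating over $|x|\le2L^2$ and using $U'\le2$ bounds the contribution of these
energies by $CL\sqrt\vartheta\,|\cT|$.
\end{proof}

\begin{lemma}\label{sine}
Suppose that $\|H_0\|\le L^2$. Uniformly over such $H_0$ and over good energies
$u_0$, the points $N\varrho(u_0)(\lambda_k-u_0)$ converge in law to the sine
process. Moreover $\varrho(u)/\varrho(u_0)\to1$ when $N\varrho(u_0)(u-u_0)$ stays
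bounded.
\end{lemma}

\begin{proof}
Write $u_0=U(x_0)$ and $\omega_0=\omega(x_0)=x_0+iy_0$, and put
\[
f(z)=\frac{(z-u_0)^2}{2t}+\frac1N\sum_j\log(z-\xi_j),\qquad tf'=\Phi-u_0 .
\]
The levels of $H_0+X$ form a determinantal process with an explicit kernel
\cite{bh,johansson}. We use the form \cite[(1.9)]{cnv} and the contours of that
paper. In the rescaled variables, and up to conjugation, the kernel is
\begin{equation}\label{kernel}
\frac{\sin\pi(s-s')}{\pi(s-s')}
+\frac{\pi}{(2\pi i)^2y_0}\int_{x_0+i\mathbb R}dw\oint dz\,
\frac{e^{N(f(w)-f(z))+\pi[s(z-x_0)-s'(w-x_0)]/y_0}}{w-z}.
\end{equation}
Here $z$ runs along the curve $x\pm iy(x)$, $y(x)>0$. This curve is algebraic of
degree at most $2N$ and has diameter $O(L^2)$, so its length is $O(NL^2)$ by
Crofton's formula. We show that the double integral tends to zero for bounded
$s,s'$.

For $|z-\omega_0|\le y_0/2$, the identity $\sum p_j=1$ gives
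$|\Phi''(z)|\le16/y_0$. Hence $\Re\Phi'\ge\vartheta/2$ in the disc of radius
$\vartheta y_0/32$ about $\omega_0$. Put $\delta=\vartheta^3y_0$. By
(\ref{biane}), for $|x-x_0|\le\delta$ the point $\omega(x)$ stays in this disc,
with $|\omega'|\le4/\vartheta$ and $U'\ge\vartheta/2$. We have
$\frac d{dx}\Re f(\omega(x))=(U(x)-u_0)/t$, and $U$ is increasing. So for all
$x$,
\begin{equation}\label{descent1}
\Re f(\omega(x))-\Re f(\omega_0)\ge c\vartheta\,|x-x_0|\min(|x-x_0|,\delta).
\end{equation}
On the vertical line, $\frac d{d\tau}\Re f(x_0+i\tau)=-\Im\Phi(x_0+i\tau)/t$. For
$\tau>0$ the function $\Im\Phi(x_0+i\tau)$ has the sign of $\tau-y_0$. Its
derivative is at least $\vartheta/2$ when $|\tau-y_0|\le\delta$, and it exceeds
$\tau/2$ when $\tau\ge1$. Thus
\begin{equation}\label{descent2}
\Re f(\omega_0)-\Re f(x_0+i\tau)
\ge c\vartheta\min(|\tau-y_0|,\delta)^2+c(\tau-1)_+^2 .
\end{equation}
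The lower half plane is covered by reflection.

Consider first the region where $|\Re z-x_0|\le\delta$ and $w$ is within $\delta$
of $\omega_0$ or $\bar\omega_0$. The exponential in (\ref{kernel}) is bounded
there, so the contribution is at most
\[
\frac{C}{\vartheta y_0}\int_{-\delta}^{\delta}
\log\Big(2+\frac{\delta}{|x|}\Big)dx\le C\vartheta^2 .
\]
Elsewhere we use $N\vartheta\delta^2=\vartheta^7Ny_0^2\ge N^{11\eta}$. The factor
$e^{C|\Re z-x_0|/y_0}$ is absorbed by (\ref{descent1}), since
$N\vartheta\delta y_0\to\infty$. By (\ref{descent1}) and (\ref{descent2}), the
exponential is at most $\exp(-N^\eta-(|\Im w|-1)_+^2)$. The contour has
polynomial length, and the singularity $1/|w-z|$ is integrated as above, so this
contribution is negligible. The kernel therefore converges locally uniformly to
the sine kernel, which implies convergence of the process.

Finally, $|dy/dU|\le1/|\Phi'|\le2/\vartheta$ for $|U-u_0|\le\vartheta\delta/2$.
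Over a distance $C/(Ny_0)$, the relative change of $\varrho$ is thus at most
$C/(\vartheta Ny_0^2)\to0$.
\end{proof}

It remains to pass from a good energy to a random index. Let $\Psi$ be a
continuous function of the gap ratios with $0\le\Psi\le1$, and let
$\bar\Psi=\EE\Psi(\Gamma^{\rm sine})$. Let $\chi$ be a continuous probability
density supported in $(0,1)$. By Lemma~\ref{sine}, Fatou's lemma and the
definition of the Palm measure,
\[
\EE_X\sum_k\chi\big(N\varrho(u_0)(\lambda_k-u_0)\big)\,\Psi(\Gamma_k)
\ge\bar\Psi-o(1),
\]
uniformly over good $u_0$. Integrate this against $N\varrho(u_0)\,du_0$ over the
good energies $u_0\ge E$. An index $k$ receives weight zero unless $k\le K$. Its
weight is at most $1+o(1)$, because each contributing $u_0$ has
$\varrho(u_0)=(1+o(1))\varrho(\lambda_k)$. By Lemma~\ref{good} and (\ref{count}),
with probability tending to one,
\[
\EE_X\sum_{k\le K}\Psi(\Gamma_k)\ge(\bar\Psi-o(1))K_*,\qquad
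\EE_X|K-K_*|=o(K_*).
\]
Hence $\liminf\EE\Psi(\Gamma_k)\ge\bar\Psi$ for the random index $k$. The same
bound for $1-\Psi$ gives $\Gamma_k\to\Gamma^{\rm sine}$. This completes the proof
of the theorem.

\section{Conclusions and discussion}

For every fixed positive mass, the free field on the fuzzy sphere has two
spectral phases. In terms of the original matrix $M$, typical levels are extended
and have GUE gap ratios below $N^{-1/2}\log N$. They are localized and have
Poisson gap ratios between this value and the end of the spectrum, which is
larger by a factor $\sqrt2$. Neither threshold depends on the mass to leading
order, and no coupling has been tuned.

The kinetic term thus leaves a mark on the eigenvalues themselves that no
rescaling of the GUE reproduces. The planar calculations of \cite{stein,npt}
could not detect it, since the $N^{1/2+o(1)}$ levels beyond the mobility edge
make a vanishing contribution to every normalized moment. Our proof does not use
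the shape of the bulk distribution.

The theorem concerns typical levels. It does not exclude a vanishing fraction of
exceptional ones in either phase, and it says nothing about the critical value
$\gamma=1$. We have not treated the massless action, masses that grow with $N$,
or interactions. Nor does extension in the sense of (i) mean that an eigenvector
is uniformly spread. The proof suggests that for $0<\gamma<1$ its weight follows
the multiplicative chaos measure $e^{\gamma h}d\sigma$ of the ordinary free
field, and we leave this as a conjecture.

\end{document}
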